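\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\btq}{\tilde{\mathbf{q}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\Mp}{\mathfrak{M}_p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

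\title{The Speedup of Parallel MCMC:\\ Monotonicity, Sharp Mixing Rates, Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Markov chain Monte Carlo (pMCMC) algorithms select each new state from a cloud of $p$ proposals. We determine how much the cloud accelerates the multiproposal preconditioned Crank--Nicolson (mpCN) sampler of Glatt-Holtz, Holbrook, Krometis and Mondaini. The starting point is an exact formula for the dependence of the Dirichlet form on $p$, valid for every target. For mpCN and related conditionally independent samplers, it shows that spectral gaps and asymptotic variances improve monotonically with $p$, confirming a conjecture of those authors.

Our main theorem concerns nonlinear inverse problems on a Hilbert space, with a Gaussian prior, $k$ observations, a small noise level $\eps$, and any $C^1$ forward map whose derivative is almost everywhere onto. When the noiseless problem has a connected set of regular solutions, we find the warm-start mixing time of mpCN up to constants, uniformly in $\eps$, $p$ and the step size. After tuning it is of order $1\vee(p\eps^k)^{-\min(1,2/k)}$, and no reversible sampler that selects among $p$ pCN proposals does better. The speedup is thus polynomial in $p$. It is linear when the posterior has separated, uniformly regular modes. For log-concave likelihoods we also characterize the optimal spectral gap, with explicit constants, through a determinant. The resulting speedup grows with the ill-posedness of the problem.
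\end{abstract}

{\noindent\small\it {\bf Keywords:} Parallel (multiproposal) MCMC, preconditioned Crank--Nicolson (pCN), mixing time, spectral gap, optimal scaling, Bayesian statistical inversion.}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Markov chain Monte Carlo (MCMC) is the standard tool for resolving a Bayesian posterior, and it is sequential by design. Running independent chains on parallel hardware lowers the variance of an estimator, but each chain must still wait out its own mixing time. Parallel MCMC (pMCMC) algorithms try to shorten the mixing time itself. At each step they evaluate the target at $p$ proposals simultaneously and then choose among them.

Building on \cite{Tje04}, the work \cite{GHHKM24} gave these algorithms a general foundation and introduced mpCN, a gradient-free sampler for inverse problems with function-valued unknowns. Its closing section asks how much mixing improves over single-proposal methods, and how the step size should scale with $p$ and with the modal structure of the target. It also conjectures that the improvement is monotone in $p$.

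Two partial answers have appeared since. For random walk proposals and well-conditioned log-concave targets, \cite{PZ25} shows that the speedup is at most polylogarithmic. For bounded Lipschitz log-likelihoods, \cite{CGHMS26} shows that mpCN has a spectral gap which does not deteriorate as $p$ grows. Neither result identifies the gain on the nonlinear, ill-posed problems for which mpCN was designed. This paper identifies it, up to constants, in the small noise regime. We summarize the results in Section~\ref{sec:cont} and discuss earlier work in Section~\ref{sec:lit}.

\subsection{Contribution overview}\label{sec:cont}

In Section~\ref{sec:abs} we consider conditionally independent samplers $P_p$ on a general state space. Theorem~\ref{thm:rep} shows that their Dirichlet forms satisfy
\[
 \cE(P_p,f)=\int_{[0,1)}(1-z^p)\,m_f(dz)
\]
for a positive measure $m_f$ which does not depend on $p$. Monotonicity follows, and so does concavity in $p$. Concavity is the key to the later estimates. We analyze a cloud large enough that the chain moves with probability of order one, and then pass to the given $p$ at a cost which is linear in the ratio of the cloud sizes. A direct conductance argument would square that cost.

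Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. Here the target is the posterior for $k$ nonlinear observations at noise level $\eps$, and $t=1-\rho^2\in(0,1]$ denotes the pCN step size. When the regular solutions of the noiseless problem form a connected set, the warm-start mixing time of mpCN obeys
\begin{equation}\label{eq:intro}
 \tau\asymp\frac1t\max\Bigl\{1,\frac{t^{k/2}}{p\,\eps^k}\Bigr\}
 \qquad\text{for all small $\eps$, all $t$ and all $p$.}
\end{equation}
We assume no convexity, no growth condition on the forward map and no functional inequality for the posterior, and the unknown may be infinite-dimensional. Moreover, the minimum of \eqref{eq:intro} over $t$ cannot be improved in order by any reversible rule for selecting among $p$ pCN proposals, however they are correlated and whatever their step sizes. Separated modes obey a different law, which we also determine.

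The constants in \eqref{eq:intro} depend on $k$. In Section~\ref{sec:det} we remove this dependence for log-concave likelihoods. If $H$ is the Hessian of the negative log-likelihood in prior-whitened coordinates, Theorem~\ref{thm:det} shows that the best spectral gap is of order
\[
 \max_{0<t\le1}\ t\,\min\Bigl\{1,\frac{p}{\sqrt{\det(I+tH)}}\Bigr\}.
\]
The table lists the resulting speedups over the best single pCN proposal. The $h_j$ are the eigenvalues of $H$, and each speedup persists until the chain relaxes in $O(1)$ steps.
\begin{center}
\begin{tabular}{ll}
\toprule
Problem & Order of the speedup\\
\midrule
Nonlinear, connected solution set & $p^{\min(1,2/k)}$\\
Nonlinear, separated and uniformly regular modes & $p$\\
Log-concave, flat spectrum $h_1=\dots=h_k$, $k\ge3$ & $k\,((p+1)^{2/k}-1)$\\
Log-concave, mildly ill-posed, $h_j\propto j^{-2\alpha}$ & $\log^{2\alpha}(p+1)$\\
Log-concave, severely ill-posed, $h_j\propto e^{-\alpha j}$ & $\exp\bigl(2\sqrt{\alpha\log(p+1)}\bigr)$\\
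\bottomrule
\end{tabular}
\end{center}
The third line is logarithmic for $p\le e^k$. A logarithmic barrier therefore reflects a large number of equally informed directions, rather than the dimension of the unknown. Section~\ref{sec:cases} verifies the hypotheses of Theorem~\ref{thm:main} for two models.

\subsection{Literature review}\label{sec:lit}

The general limits of multiproposal methods were first studied in \cite{PZ25}. Besides the polylogarithmic bound, that paper proves that any reversible $p$-proposal kernel is dominated off the diagonal by $p$ times a Metropolis--Hastings kernel. This observation, which is our Lemma~\ref{lem:flow}, starts all of our optimality proofs. Linear speedups are known for some discrete model selection problems \cite{CLLSZ22}, and diffusion limits for multiple-try methods at fixed $p$ appear in \cite{BDM12}. The limit $p\to\infty$ is analyzed in \cite{GHHKM26}, which also shows that the Metropolis-type selection rule of \cite{GHHKM24} reduces to a mixture of single-proposal kernels.

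When the proposals do not depend on the current state, $P_p$ is iterated sampling importance resampling (i-SIR). For that chain, \cite{ALV18} proves positivity and uniform ergodicity under bounded weights, and \cite{LV25} proves that the asymptotic variance is a convex, decreasing function of the number of proposals. Since $P_p$ is an i-SIR step conditionally on the center of the cloud, \cite{LV25} is the closest precursor of Corollary~\ref{cor:mono}. A comparison analogous to \eqref{eq:descent} was proved for multiple-try Metropolis in \cite{CPW25}, where it is used to limit the gain from extra proposals. We use \eqref{eq:descent} in the opposite direction, to prove fast mixing.

For single-proposal pCN \cite{CRSW13}, dimension-free spectral gaps were established in \cite{HSV14}; see also \cite{KR26}. Explicit bounds for convex potentials appear in \cite{ALPW24}. Like that paper we combine an overlap estimate with isoperimetry, following \cite{LS93}, and we use weak Poincar\'e inequalities in the spirit of \cite{ALPW22}. Bounding the gap of pCN from above along a direction not informed by the data appears in \cite{WJLL26}.

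The closest precursor of Theorem~\ref{thm:main} is \cite{BRTP18}, which derives scaling limits for single-proposal random walk Metropolis near a flat ridge in finite dimensions. It found the trichotomy between codimensions $k=1$, $k=2$ and $k\ge3$ that is visible in \eqref{eq:intro}. Finally, the determinant in Theorem~\ref{thm:det} is a local counterpart of the sample size needed for importance sampling \cite{APSS17,CD18}.

\section{An exact formula for the dependence on the number of proposals}\label{sec:abs}

This section works on a general state space. Section~\ref{sec:ker} recalls the kernels, Section~\ref{sec:mono} describes their dependence on $p$, and Section~\ref{sec:crit} gives the criterion that we later use to prove mixing. Here and in the next two sections, proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Conditionally independent kernels}\label{sec:ker}

Let $\mu_0$ be a $\sigma$-finite measure on a measurable space $X$, and consider a target probability measure
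\[
 \mu(d\bq)=Z^{-1}w(\bq)\,\mu_0(d\bq),\qquad w:X\to(0,\infty).
\]
Let $Q,\bQ$ be Markov kernels on $X$ such that
\begin{equation}\label{eq:bal}
 Q(\bc,d\bq)\,\mu_0(d\bc)=\bQ(\bq,d\bc)\,\mu_0(d\bq).
\end{equation}
From the state $\bq_0$, draw a center $\bc\sim\bQ(\bq_0,\cdot)$. Then draw $\bq_1,\dots,\bq_p$ independently from $Q(\bc,\cdot)$, and move to $\bq_j$ with probability
\[
 \frac{w(\bq_j)}{w(\bq_0)+\dots+w(\bq_p)},\qquad j=0,\dots,p.
\]
The resulting kernel $P_p$ is $\mu$-reversible \cite[Section 2.3]{GHHKM24}. For any $\mu$-reversible kernel $P$ we write
\[
 \cE(P,f)=\frac12\iint (f(\bq)-f(\bq'))^2P(\bq,d\bq')\mu(d\bq),\qquad
 \Gap(P)=\inf_{f}\frac{\cE(P,f)}{\Var_\mu f},
\]
where the infimum is over nonconstant $f\in L^2(\mu)$. We use $\|\nu-\nu'\|_{TV}=\sup_S|\nu(S)-\nu'(S)|$.

\subsection{Monotonicity and concavity}\label{sec:mono}

\begin{Theorem}\label{thm:rep}
Each $P_p$ is a positive semidefinite operator on $L^2(\mu)$. For every $f\in L^2(\mu)$ there is a finite positive measure $m_f$ on $[0,1)$ such that
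\begin{equation}\label{eq:rep}
 \cE(P_p,f)=\int_{[0,1)}(1-z^p)\,m_f(dz)\qquad\text{for all }p\ge1.
\end{equation}
Its total mass is $\Exp\Var(f(\bq_0)\mid\bc)$, where $\bq_0\sim\mu$ and $\bc\sim\bQ(\bq_0,\cdot)$. In particular,
\begin{equation}\label{eq:descent}
 \cE(P_p,f)\ge\Bigl(1\wedge\frac pN\Bigr)\cE(P_N,f)\qquad\text{for all integers }p,N\ge1.
\end{equation}
\end{Theorem}

By positivity, $1-\Gap(P_p)$ is exactly the contraction factor of $P_p$ on mean-zero functions in $L^2(\mu)$. The next statement therefore confirms the monotonicity conjecture for these samplers, both for the rate of convergence and for the Monte Carlo error.

\begin{Corollary}\label{cor:mono}
For every target, $\Gap(P_p)$ is nondecreasing and concave in $p$. For every $f\in L^2(\mu)$, the asymptotic variance of the ergodic averages of $f$ is nonincreasing and convex in $p$.
\end{Corollary}

\subsection{A criterion for local mixing}\label{sec:crit}

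The following notion says that a cloud of size $N$ has a fair chance of outweighing the current state.

\begin{Definition}\label{def:mob}
Set $\omega(\bq,\bc)=\int\bigl(1\wedge \frac{w(\bq')}{w(\bq)}\bigr)Q(\bc,d\bq')$. For $\beta\in(0,1]$ and an integer $N\ge1$, a state $\bq$ is \emph{$(\beta,N)$-mobile} if
\[
 \bQ\bigl(\bq,\{\bc:\omega(\bq,\bc)\ge1/N\}\bigr)\ge\beta .
\]
\end{Definition}

For bounded measurable $f$ put $D_Nf(\bq)=\bigl(\int(f(\bq)-f(\bq'))^2P_N(\bq,d\bq')\bigr)^{1/2}$, so that $\int(D_Nf)^2d\mu=2\cE(P_N,f)$.

\begin{Proposition}\label{prop:overlap}
If $\bq$ and $\btq$ are $(\beta,N)$-mobile and $\|\bQ(\bq,\cdot)-\bQ(\btq,\cdot)\|_{TV}\le\beta/2$, then
\[
 |f(\bq)-f(\btq)|\le\sqrt{6/\beta}\,\bigl(D_Nf(\bq)+D_Nf(\btq)\bigr).
\]
\end{Proposition}

\section{Sharp mixing rates for nonlinear inverse problems}\label{sec:main}

From now on $X$ is a real separable Hilbert space and $\mu_0=N(0,\cC)$, where $\cC$ is trace class and injective. We denote the Cameron--Martin norm by $|\bq|_\cC=|\cC^{-1/2}\bq|\in[0,\infty]$.

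\subsection{The mpCN sampler and its competitors}

Fix a step size $t\in(0,1]$ and set $\rho=\sqrt{1-t}$. The mpCN kernel $P_{p,t}$ is the kernel $P_p$ obtained from
\[
 Q(\bq,\cdot)=\bQ(\bq,\cdot)=N(\rho\bq,t\cC).
\]
By the Cameron--Martin formula, $\|Q(\bq,\cdot)-Q(\btq,\cdot)\|_{TV}\le|\bq-\btq|_\cC/\sqrt{2\pi t}$. The total variation hypothesis of Proposition~\ref{prop:overlap} therefore holds whenever
\begin{equation}\label{eq:close}
 |\bq-\btq|_\cC\le\beta\sqrt t .
\end{equation}
Taken alone, each proposal of $P_{p,t}$ has the pCN law
\[
 R_t(\bq,\cdot)=N\bigl((1-t)\bq,\ t(2-t)\cC\bigr).
\]
As $t$ varies, these are all the pCN proposals with correlation in $[0,1)$. We compare mpCN with every reversible algorithm built from them.

\begin{Definition}
The class $\Mp$ consists of the $\mu$-reversible kernels of the following form. From $\bq$, draw $(\bq_1,\dots,\bq_p)$ from any joint law whose $j$th marginal is $\int R_t(\bq,\cdot)\lambda_j(dt)$, where the $\lambda_j$ are probability measures on $(0,1]$ that do not depend on $\bq$. Then move to one of $\bq,\bq_1,\dots,\bq_p$ by any randomized rule.
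\end{Definition}

This class contains pCN, mpCN and the multiple-try pCN samplers of \cite{GHHKM26}, as well as antithetic and multiscale clouds. The joint law and the selection rule may depend on the target in any way.

\subsection{Main result}

Let $\G:X\to\RR^k$ be a forward map. Our standing assumption is:
\begin{itemize}
\item[(H)] $\dim X>k$, the map $\G$ is continuously Fr\'echet differentiable, and $D\G(\bq)$ is onto for $\mu_0$-a.e.\ $\bq$.
\end{itemize}
Let $\bq^\dagger$ be the true parameter and $y=\G(\bq^\dagger)$. We observe $y+\eps\eta$, where $\eta\in\RR^k$ is a fixed realization of the noise. The posterior is
\begin{equation}\label{eq:post}
 \mu_\eps(d\bq)=Z_\eps^{-1}w_\eps(\bq)\mu_0(d\bq),\qquad
 w_\eps(\bq)=\exp\Bigl(-\frac{|\G(\bq)-y-\eps\eta|^2}{2\eps^2}\Bigr).
\end{equation}
For small $\eps$ it concentrates near the set of regular solutions of the noiseless problem,
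\[
 \cF=\{\bq\in X:\G(\bq)=y,\ D\G(\bq)\text{ is onto}\}.
\]

\begin{Definition}
The problem has \emph{separated modes} if, for some $r>0$, the tube $T=\{|\G-y|<r\}$ is the union of two sets $T_1,T_2$ at positive distance, both of which meet $\cF$. The modes are \emph{uniformly regular} if, in addition, $D\G$ is bounded and uniformly continuous on $T$, and $D\G\,\cC\,D\G^*\ge\theta I$ on $T$ for some $\theta>0$.
\end{Definition}

Both conditions hold, for example, when $\dim X<\infty$, $\G$ is proper, $y$ is a regular value and $\cF$ is disconnected.

Given $M\ge2$ and $\delta>0$, the warm-start mixing time of a kernel $P$ is
\[
 \tau(P)=\inf\bigl\{n\ge0:\|\nu P^n-\mu_\eps\|_{TV}\le\delta\text{ for all probability measures }\nu\le M\mu_\eps\bigr\}.
\]
In the next theorem and its proof, $\lesssim$ and $\asymp$ hide constants which depend on $\G,\cC,\bq^\dagger,\eta,M,\delta$, but not on $\eps$, $t$, $p$ or the kernel.

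\begin{Theorem}\label{thm:main}
Assume {\rm(H)}. For $\mu_0$-a.e.\ $\bq^\dagger$ and every $\eta\in\RR^k$ there is $\delta_0>0$ with the following property. Given $M\ge2$ and $\delta\in(0,\delta_0]$, there is $\eps_0>0$ such that the statements below hold for all $\eps\in(0,\eps_0]$ and all $p\ge1$.
\begin{enumerate}
\item[(i)] If $\cF$ is connected, then
\[
 \tau(P_{p,t})\asymp\frac1t\Bigl(1\vee\frac{t^{k/2}}{p\,\eps^k}\Bigr)\qquad\text{for all }t\in(0,1].
\]
The lower bound holds whether or not $\cF$ is connected.
\item[(ii)] If $\cF$ is connected, or if $k\le2$, then
\[
 \inf_{t}\tau(P_{p,t})\asymp\inf_{P\in\Mp}\tau(P)\asymp1\vee(p\,\eps^k)^{-\min(1,2/k)}.
\]
\item[(iii)] If $k\ge3$ and the modes are separated, then
\[
 \frac{1}{p\,\eps^k\log^{k/2-1}(1/\eps)}\lesssim\inf_t\tau(P_{p,t})\lesssim1\vee\frac1{p\,\eps^k}.
\]
If they are also uniformly regular, then
\[
 \inf_{t}\tau(P_{p,t})\asymp\inf_{P\in\Mp}\tau(P)\asymp1\vee\frac1{p\,\eps^k}.
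\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
The theorem gives the order of the optimal step size. For connected $\cF$ and $k\ge3$ it is
\[
 1-\rho^2\asymp1\wedge\eps^2p^{2/k}.
\]
For $k\le2$, and for separated, uniformly regular modes, the choice $\rho=0$ is optimal up to a constant. In those cases the speedup is linear in $p$ until $p\asymp\eps^{-k}$, so parallelization increases the total work by at most a constant factor.
\end{Remark}

\begin{Remark}
The exponents have a geometric explanation. A step of length $\sqrt t\ge\eps$ lands within $\eps$ of a manifold of codimension $k$ with probability of order $(\eps/\sqrt t)^k$. The optimality proof turns this into the bound \eqref{eq:moment} on the $k$th moment of the accepted jumps of any kernel in $\Mp$.
\end{Remark}

\begin{Remark}
We work with warm starts because {\rm(H)} allows $|\G-y|$ to have local minima away from $\cF$. These carry negligible posterior mass, but they can trap a chain with small steps.
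\end{Remark}

\section{Log-concave likelihoods and the degree of ill-posedness}\label{sec:det}

We next give a nonasymptotic result in which $k$ may be large and the observations may have very different strengths. Let $\dim X=\infty$, and let $A:X\to\RR^k$ be bounded and linear, normalized so that $A\cC A^*=I$. Consider
\begin{equation}\label{eq:glm}
 w(\bq)=e^{-\Psi(A\bq)},\qquad \Psi\in C^2(\RR^k),\qquad 4I\le H\le\nabla^2\Psi\le\kappa H,
\end{equation}
for a symmetric matrix $H$ and some $\kappa\ge1$. The bound $H\ge4I$ says that the data dominate the prior in each observed direction. Let $z_*$ be the minimizer of $\Psi$, and define
\[
 \Gamma_H(p,t)=t\Bigl(1\wedge\frac{p}{\sqrt{\det(I+tH)}}\Bigr),\qquad \Gamma_H(p)=\max_{0<t\le1}\Gamma_H(p,t).
\]

\begin{Theorem}\label{thm:det}
Assume \eqref{eq:glm}, and put $c_0=5\cdot10^{-7}$ and $L=\max\{48\kappa,\,2|z_*|^2/k\}$. For all $p\ge1$ and $t\in(0,1]$,
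\begin{equation}\label{eq:det1}
 c_0\,t\Bigl(1\wedge\frac{p\,e^{-t|z_*|^2}}{\sqrt{\det(I+8\kappa tH)}}\Bigr)\le\Gap(P_{p,t})\le\Gamma_{H/8}(p,t).
\end{equation}
Moreover,
\begin{equation}\label{eq:det2}
 \frac{c_0}{L}\,\Gamma_H(p)\le\sup_t\Gap(P_{p,t})\le\sup_{P\in\Mp}\Gap(P)\le16\,\Gamma_H(p).
\end{equation}
\end{Theorem}

\begin{Remark}
Consider the linear model with data $H^{1/2}A\bq^\dagger+\eta$, where $\bq^\dagger\sim\mu_0$ and $\eta\sim N(0,I)$ are independent. Here $\kappa=1$ and $\Exp|z_*|^2\le5k/4$, so $L=48$ with probability above $0.9$. In this model $\log\sqrt{\det(I+tH)}$ is the mutual information between the parameter and the data, conditionally on the center of the cloud. Thus the gain from a longer step persists as long as this information stays below $\log p$.
\end{Remark}

\begin{Corollary}\label{cor:ill}
Let $k\ge3$, and let $h_1\ge\dots\ge h_k\ge4$ be the eigenvalues of $H$. In {\rm(ii)} and {\rm(iii)}, let $k$ be the last index for which the given formula yields $h_j\ge4$. Then, with constants depending at most on $\alpha$:
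\begin{enumerate}
\item[(i)] if $h_j=h$, then $\Gamma_H(p)\asymp1\wedge h^{-1}\bigl((p+1)^{2/k}-1\bigr)$;
\item[(ii)] if $h_j=hj^{-2\alpha}$ with $\alpha>1/2$, then $\Gamma_H(p)\asymp1\wedge h^{-1}\log^{2\alpha}(p+1)$;
\item[(iii)] if $h_j=he^{-\alpha j}$ with $\alpha>0$, then $\Gamma_H(p)\asymp1\wedge h^{-1}\exp\bigl(2\sqrt{\alpha\log(p+1)}\bigr)$.
\end{enumerate}
\end{Corollary}

\section{Case studies}\label{sec:cases}

The hypotheses of Theorem~\ref{thm:main} are qualitative, and they can be checked without estimating the posterior. We give two examples.

\subsection{Source recovery in a semilinear equation}

Let $\mathcal D\subset\RR^3$ be a smooth bounded domain and $X=L^2(\mathcal D)$. Let $u$ solve $-\Delta u+u^3=\bq$ with zero boundary values, and observe $\G(\bq)=(u(x_1),\dots,u(x_k))$ at distinct interior points.

By monotone operator theory and elliptic regularity, $u\mapsto-\Delta u+u^3$ is a $C^1$ diffeomorphism from $H^2\cap H^1_0$ onto $L^2$. The point evaluations are bounded and linearly independent on $H^2\cap H^1_0$. Hence $D\G$ is onto everywhere. Also $\cF$ is the image of an affine subspace, so it is connected. Parts (i) and (ii) of Theorem~\ref{thm:main} therefore apply, for every prior covariance $\cC$.

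\subsection{A finite-dimensional toy model}

The benchmark in \cite[Section 5.2.1]{GHHKM24} recovers a skew-symmetric $d\times d$ matrix $A_\bq$ from the first $k$ coordinates of $x=(A_\bq+\kappa I)^{-1}g$, where $\kappa>0$ and $g\ne0$ are known. Suppose that $k\le d-2$.

The solution lies on the punctured sphere $\mathbb S=\{x\ne0:\kappa|x|^2=\langle g,x\rangle\}$. Its variation is $-(A_\bq+\kappa I)^{-1}(\delta A)x$, and $(\delta A)x$ ranges over $x^\perp$. Thus $\bq\mapsto x$ is a submersion into $\mathbb S$, and (H) follows. For almost every $\bq^\dagger$, the value $y$ is regular, and the points of $\mathbb S$ compatible with $y$ form a sphere of dimension $d-1-k\ge1$. The preimage of each such point $x$ is an affine space containing $(gx^T-xg^T)/|x|^2$, which depends continuously on $x$. So $\cF$ is connected.

For the values $d=4$ and $k=2$ used in that paper, Theorem~\ref{thm:main} gives
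\[
 \tau(P_{p,t})\asymp\max\Bigl\{\frac1t,\frac1{p\,\eps^2}\Bigr\}.
\]
For $p\le\eps^{-2}$ the speedup is linear, and every step size in $[p\eps^2,1]$ is optimal up to a constant. This is consistent with the numerical findings reported there, namely that mpCN favors longer steps than pCN and performs well over a wide range of $\rho$.

\section{Outlook}

Several questions remain. The constants in Theorem~\ref{thm:main} come from a compactness argument and are not explicit. A nonlinear analogue of Theorem~\ref{thm:det}, allowing $k$ to grow as the noise decreases, would need quantitative information about the geometry of $\cF$. The production of a warm start is a separate problem which we have not addressed.

Our optimality statements concern reversible chains whose proposals are marginally of pCN type. They leave open the gain from clouds that carry momentum or adapt to the tangent spaces of $\cF$. Theorem~\ref{thm:rep} and Proposition~\ref{prop:overlap} require only the balance condition \eqref{eq:bal}, and may be useful for such designs.

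\begin{footnotesize}
\begin{thebibliography}{GHHKM26}
\bibitem[ALPW22]{ALPW22} C. Andrieu, A. Lee, S. Power, A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022.
\bibitem[ALPW24]{ALPW24} C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem[ALV18]{ALV18} C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24, 2018.
\bibitem[APSS17]{APSS17} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} 32, 2017.
\bibitem[BDM12]{BDM12} M. B\'edard, R. Douc, E. Moulines. Scaling analysis of multiple-try MCMC methods. \emph{Stochastic Process. Appl.} 122, 2012.
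\bibitem[BL96]{BL96} D. Bakry, M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.
\bibitem[Bog98]{Bog98} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem[BRTP18]{BRTP18} A. Beskos, G. Roberts, A. Thiery, N. Pillai. Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem[CD18]{CD18} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem[CGHMS26]{CGHMS26} G. Carigi, N. E. Glatt-Holtz, C. F. Mondaini, G. Senn. On the mixing properties of some preconditioned multiproposal Markov chain Monte Carlo algorithms. arXiv:2607.04466.
\bibitem[CLLSZ22]{CLLSZ22} H. Chang, C. Lee, Z. T. Luo, H. Sang, Q. Zhou. Rapidly mixing multiple-try Metropolis algorithms for model selection problems. \emph{Adv. Neural Inf. Process. Syst.} 35, 2022.
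\bibitem[CPW25]{CPW25} R. Caprio, S. Power, A. Q. Wang. Analysis of multiple-try Metropolis via Poincar\'e inequalities. arXiv:2504.18409.
\bibitem[CRSW13]{CRSW13} S. L. Cotter, G. O. Roberts, A. M. Stuart, D. White. MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statist. Sci.} 28, 2013.
\bibitem[FU00]{FU00} D. Feyel, A. S. \"Ust\"unel. The notion of convexity and concavity on Wiener space. \emph{J. Funct. Anal.} 176, 2000.
\bibitem[GHHKM24]{GHHKM24} N. E. Glatt-Holtz, A. J. Holbrook, J. A. Krometis, C. F. Mondaini. Parallel MCMC algorithms: theoretical foundations, algorithm design, case studies. \emph{Trans. Math. Appl.} 8, 2024. arXiv:2209.04750.
\bibitem[GHHKM26]{GHHKM26} N. E. Glatt-Holtz, A. J. Holbrook, J. A. Krometis, C. F. Mondaini. Mad props: parallelism in Markov chain Monte Carlo through the lens of the infinite proposal limit. arXiv:2605.21899.
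\bibitem[HSV14]{HSV14} M. Hairer, A. M. Stuart, S. J. Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.} 24, 2014.
\bibitem[KR26]{KR26} M. Kim, V. Rao. Spectral gap inheritance for Metropolis--Hastings with reversible proposals. arXiv:2611.02381.
\bibitem[LS93]{LS93} L. Lov\'asz, M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.
\bibitem[LV25]{LV25} P. Laitinen, M. Vihola. Iterated sampling importance resampling with adaptive number of proposals. arXiv:2512.00220.
\bibitem[PZ25]{PZ25} F. Pozza, G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. \emph{Biometrika} 112, 2025. arXiv:2410.23174.
\bibitem[SW71]{SW71} E. M. Stein, G. Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
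\bibitem[Tje04]{Tje04} H. Tjelmeland. Using all Metropolis--Hastings proposals to estimate mean values. Technical report, Norwegian University of Science and Technology, 2004.
\bibitem[WJLL26]{WJLL26} H. Wang, J. Jiang, J. Liu, J. Li. Gradient-free MCMC exploiting low-dimensional Gaussian and nonGaussian posterior structure. arXiv:2611.31792.
\end{thebibliography}
\end{footnotesize}

\appendix

\section{Appendix: Some analytic tools}

We use without comment that a Gaussian measure with injective covariance has full support, and that its norm has Gaussian tails \cite{Bog98}. The first lemma is a Poincar\'e inequality at a fixed length scale.

\begin{Lemma}\label{lem:poinc}
Let $\gamma$ be a centered Gaussian measure with injective covariance on a separable Hilbert space, with Cameron--Martin norm $|\cdot|_\gamma$. Let $\nu\propto1_\Omega\, e^{-\Phi}\gamma$ be a probability measure, where $\Omega$ is open and convex, and $\Phi$ is continuous, convex and bounded below. Let $r\in(0,1]$, and let $f$ and $g\ge0$ be bounded measurable functions on $\Omega$ such that
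\[
 |f(x)-f(x')|\le g(x)+g(x')\qquad\text{whenever }|x-x'|_\gamma\le r.
\]
Then $\Var_\nu f\le156\,r^{-2}\int g^2d\nu$.
\end{Lemma}

\begin{proof}
Let $\Xi$ be the standard normal distribution function. Suppose that $S_1,S_2$ are Borel sets of positive measure with $|x-x'|_\gamma>r$ on $S_1\times S_2$. Then
\begin{equation}\label{eq:iso}
 \Xi^{-1}(\nu(S_1))+\Xi^{-1}(\nu(S_2))\le-r.
\end{equation}
In finite dimensions this is the isoperimetric inequality of \cite{BL96}, which holds for every probability measure with a log-concave density relative to $\gamma$. In general we may take $S_1,S_2$ compact, by inner regularity. Let $\Pi_n$ project onto the first $n$ eigenvectors of the covariance. The open sets $\{|\Pi_n(x-x')|_\gamma>r\}$ increase and cover $S_1\times S_2$, so one of them contains it. The image of $\nu$ under $\Pi_n$ has a log-concave density relative to that of $\gamma$, by Pr\'ekopa's theorem in its Gaussian form \cite{FU00}. The finite-dimensional inequality for $\Pi_nS_1$ and $\Pi_nS_2$ now gives \eqref{eq:iso}.

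Say $\nu(S_1)\le\nu(S_2)$, and let $z=\Xi^{-1}(\nu(S_1))\le-r/2$. Since $\Xi'\ge\Xi/2$ on $(-\infty,0]$,
\begin{equation}\label{eq:three}
 1-\nu(S_1)-\nu(S_2)\ge\Xi(z+r)-\Xi(z)\ge r\,\Xi'(z)\ge\tfrac r2\min\{\nu(S_1),\nu(S_2)\}.
\end{equation}
The resulting inequality is trivial if one of the sets is null.

Subtract a constant so that $f$ has median zero. For $s>0$ take $S_1=\{f-g>s\}$, $S_2=\{f+g<s\}$ and $S_3=\{|f-s|\le g\}$. The hypothesis shows that $|x-x'|_\gamma>r$ on $S_1\times S_2$. Both sets have measure at least $\nu(f>s)-\nu(S_3)$, so \eqref{eq:three} gives $\nu(f>s)\le(3/r)\nu(S_3)$. The same applies to $-f$. Integrating against $2s\,ds$,
\[
 \int f^2d\nu\le\frac3r\int\!\!\int_{f-g}^{f+g}2|s|\,ds\,d\nu\le\frac3r\int(4|f|g+2g^2)\,d\nu\le\frac12\int f^2d\nu+\frac{78}{r^2}\int g^2d\nu.\qedhere
\]
\end{proof}

The next lemma is a form of \cite[Theorem 1]{PZ25}. Let $J_t(d\bq,d\bq')=\mu_0(d\bq)R_t(\bq,d\bq')$. This measure is symmetric, and under it $\bq-\bq'\sim N(0,2t\cC)$.

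\begin{Lemma}\label{lem:flow}
Let $P\in\Mp$ and $\lambda=p^{-1}\sum_j\lambda_j$. The measure $\Lambda=1_{\{\bq\ne\bq'\}}\mu(d\bq)P(\bq,d\bq')$ has mass at most one. It has a density $\ell$ with respect to $\int J_t\,\lambda(dt)$ which satisfies
\[
 0\le\ell(\bq,\bq')\le pZ^{-1}\sqrt{w(\bq)w(\bq')}.
\]
For $P=P_{p,t}$ we have $\lambda=\delta_t$.
\end{Lemma}

\begin{proof}
The chain can move only to a proposed point, so $\Lambda\le pZ^{-1}w(\bq)\int J_t\,\lambda(dt)$. Both $\Lambda$ and $\int J_t\,\lambda(dt)$ are symmetric. Hence the density has a version bounded by $pZ^{-1}(w(\bq)\wedge w(\bq'))$.
\end{proof}

Finally we record two standard ways to pass from Dirichlet forms to mixing times.

\begin{Lemma}\label{lem:mix}
Let $P$ be reversible with respect to $\mu=\mu_\eps$.
\begin{enumerate}
\item[(a)] If $f:X\to[0,1]$ has $\Var_\mu f>\delta$, then $\tau(P)\ge(\Var_\mu f-\delta)/\cE(P,f)$.
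\item[(b)] If $P$ is positive semidefinite, $K>0$, and $\Var_\mu f\le K\cE(P,f)+\delta^2$ for all measurable $f:X\to[0,M]$, then $\tau(P)\le\lceil KM/\delta^2\rceil$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), set $\tilde f=f-\mu(f)$ and $\nu=(1+\tilde f)\mu\le2\mu$. Since $1-x^n\le n(1-x)$ on $[-1,1]$, the spectral theorem gives
\[
 \|\nu P^n-\mu\|_{TV}\ge\langle\tilde f,P^n\tilde f\rangle_\mu\ge\Var_\mu f-n\,\cE(P,f).
\]
For (b), let $f_n=P^n(d\nu/d\mu)$ be the density of $\nu P^n$, which takes values in $[0,M]$. Since $P^2\le P$, we have $\cE(P,f_n)\le\Var_\mu f_n-\Var_\mu f_{n+1}$. Also $\Var_\mu f_0\le M$. With $n_*=\lceil KM/\delta^2\rceil$, some $n<n_*$ therefore has $\cE(P,f_n)\le M/n_*$. It follows that $\Var_\mu f_{n_*}\le\Var_\mu f_n\le2\delta^2$, and so $\|\nu P^{n_*}-\mu\|_{TV}\le\delta$.
\end{proof}

\section{Appendix: Rigorous proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rep} and Corollary~\ref{cor:mono}}

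Write $w_j=w(\bq_j)$ and $f_j=f(\bq_j)$. If $\bq_0\sim\mu$, then by \eqref{eq:bal} the law of $(\bc,\bq_0,\dots,\bq_p)$ is $Z^{-1}w_0\,\mathcal N$, where $\mathcal N=\mu_0(d\bc)\prod_{j=0}^pQ(\bc,d\bq_j)$. As $\mathcal N$ is symmetric in $\bq_0,\dots,\bq_p$,
\[
 \langle f,P_pf\rangle_\mu=\frac1{(p+1)Z}\int\frac{(\sum_jw_jf_j)^2}{\sum_jw_j}\,d\mathcal N\ge0,\qquad
 \cE(P_p,f)=\frac p{2Z}\int\frac{w_0w_1(f_0-f_1)^2}{\sum_jw_j}\,d\mathcal N.
\]
The first identity proves positivity.

By \eqref{eq:bal}, $w(1+f^2)$ is $Q(\bc,\cdot)$-integrable for $\mu_0$-a.e.\ $\bc$. For such $\bc$ and $u\ge0$, define
\[
 \varphi_\bc(u)=\int e^{-uw}\,dQ(\bc,\cdot),\qquad g_\bc(u)=\min_{a\in\RR}\int(f-a)^2\,we^{-uw}\,dQ(\bc,\cdot).
\]
The function $\varphi_\bc$ is $C^1$ and decreases strictly from $1$ to $0$. The function $g_\bc$ is continuous and tends to zero. It is also nonincreasing, being a minimum of nonincreasing functions. The measure $we^{-uw}Q(\bc,\cdot)$ has mass $-\varphi_\bc'(u)$, so the two-point formula for a variance gives
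\[
 \frac12\iint(f_0-f_1)^2w_0w_1e^{-u(w_0+w_1)}Q(\bc,d\bq_0)Q(\bc,d\bq_1)=-\varphi_\bc'(u)\,g_\bc(u).
\]
Insert $1/\sum_jw_j=\int_0^\infty e^{-u\sum_jw_j}du$ into the formula for $\cE(P_p,f)$. Tonelli's theorem and an integration by parts yield
\[
 \cE(P_p,f)=\frac1Z\int\!\!\int_0^\infty p\,\varphi_\bc^{p-1}(-\varphi_\bc')\,g_\bc\,du\,\mu_0(d\bc)
 =\frac1Z\int\!\!\int_0^\infty(1-\varphi_\bc^p)\,(-dg_\bc)\,\mu_0(d\bc).
\]
This is \eqref{eq:rep}, where $m_f$ is the image of the positive measure $Z^{-1}(-dg_\bc(u))\mu_0(d\bc)$ under $(\bc,u)\mapsto\varphi_\bc(u)$. Its mass is $Z^{-1}\int g_\bc(0)\mu_0(d\bc)=\Exp\Var(f(\bq_0)\mid\bc)$. For $z\in(0,1)$ the function $p\mapsto1-z^p$ is increasing and concave, and vanishes at $p=0$. This gives \eqref{eq:descent}.

For the corollary, $\Gap(P_p)$ is an infimum of nondecreasing concave functions of $p$. The asymptotic variance of a mean-zero $f$ equals $2\sup_{g\in L^2(\mu)}\{2\langle f,g\rangle_\mu-\cE(P_p,g)\}-\Var_\mu f$. This is a supremum of nonincreasing convex functions of $p$. \qed

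\subsection{Proof of Proposition~\ref{prop:overlap}}

We may assume that $w(\btq)\le w(\bq)$. Let $\vartheta=\bQ(\bq,\cdot)\wedge\bQ(\btq,\cdot)$, and define the measure
\[
 m=\int\vartheta(d\bc)\int\prod_{i=1}^NQ(\bc,d\bq_i)\sum_{j=1}^N\frac{w(\bq_j)}{w(\bq)+\sum_{l=1}^Nw(\bq_l)}\,\delta_{\bq_j}.
\]
Then $m\le P_N(\bq,\cdot)$ and $m\le P_N(\btq,\cdot)$.

The centers with $\omega:=\omega(\bq,\bc)\ge1/N$ have $\vartheta$-measure at least $\beta/2$. Given such a center, the variables $W_j=1\wedge (w(\bq_j)/w(\bq))$ are independent with mean $\omega$. By Jensen's inequality, the inner integral has mass at least
\[
 \Exp\frac{\sum_jW_j}{1+\sum_jW_j}\ge N\,\Exp\frac{W_1}{2+\sum_{j\ge2}W_j}\ge\frac{N\omega}{2+N\omega}\ge\frac13.
\]
Hence $m(X)\ge\beta/6$. The triangle inequality in $L^2(m)$ gives
\[
 \sqrt{m(X)}\,|f(\bq)-f(\btq)|\le\|f(\bq)-f\|_{L^2(m)}+\|f(\btq)-f\|_{L^2(m)}\le D_Nf(\bq)+D_Nf(\btq),
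\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\psi(z)=e^{-|z-\eta|^2/2}$, so that $w_\eps=\psi((\G-y)/\eps)\le1$, and set
\[
 \Gamma=t\,\bigl(1\wedge p\,\eps^kt^{-k/2}\bigr).
\]
Part (i) asserts that $\tau(P_{p,t})\asymp1/\Gamma$. Steps 1 and 2 describe the posterior, Steps 3--5 prove the upper bounds, and Steps 6--8 prove the lower bounds.

\medskip\noindent\textbf{Step 1: Charts.}
Call $\bq_*$ regular if $D\G(\bq_*)$ is onto. In that case there is a space $E$, spanned by $k$ eigenvectors of $\cC$, on which $D\G(\bq_*)$ is invertible. Write $\bq=u+v\in E\oplus E^\perp$ and $\mu_0=\gamma_E\otimes\gamma_\perp$.

By the inverse function theorem, $u+v\mapsto(\G(u+v),v)$ has a local $C^1$ inverse $(\zeta,v)\mapsto U(\zeta,v)+v$. Choose $a>0$ so small that, on $\{|\zeta-\G(\bq_*)|<4a,\ |v-v_*|<4a\}$, the map $U$ is defined and Lipschitz and $|\det\partial_\zeta U|$ lies between two positive constants. We call the bounded open set
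\[
 V=\{U(\zeta,v)+v:\ |\zeta-\G(\bq_*)|<a,\ |v-v_*|<a\}
\]
a \emph{chart} centered at $\bq_*$. Charts can be taken arbitrarily small. Changing variables from $u$ to $\zeta$ shows that, uniformly in measurable $\chi\ge0$,
\begin{equation}\label{eq:chart}
 \int_V\chi\,d\mu_0\asymp\int_{|v-v_*|<a}\int_{|\zeta-\G(\bq_*)|<a}\chi(U(\zeta,v)+v)\,d\zeta\,\gamma_\perp(dv).
\end{equation}
Countably many charts cover the open set of regular points. By (H) and \eqref{eq:chart}, the law of $\G$ under $\mu_0$ therefore has a Lebesgue density $\pi$.

\medskip\noindent\textbf{Step 2: Typical data.}
We claim that for $\mu_0$-a.e.\ $\bq^\dagger$ and every $\eta$, the following hold as $\eps\to0$.
\begin{itemize}
\item[(a)] $Z_\eps\asymp\eps^k$ and $\int\sqrt{w_\eps}\,d\mu_0\lesssim\eps^k$.
\item[(b)] If an open set $O$ meets $\cF$, then $\liminf\mu_\eps(O\cap\{|\G-y|<\eps\})>0$.
\item[(c)] For each $s>0$ there are $L\ge1$ and finitely many charts $V_i$ centered on $\cF$ such that the sets $V_i^\eps=V_i\cap\{|\G-y|<L\eps\}$ satisfy $\mu_\eps(\bigcup_iV_i^\eps)\ge1-s$ for all small $\eps$.
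\end{itemize}

Choose increasing compact sets $K_n$ of regular points with $\mu_0(K_n)\to1$. Let $\pi_n$ be the density of the image under $\G$ of $\mu_0$ restricted to $X\setminus K_n$. Then $\pi_n\downarrow0$ almost everywhere. Hence, for $\mu_0$-a.e.\ $\bq^\dagger$, the point $\bq^\dagger$ is regular, $y$ is a Lebesgue point of $\pi$ and of every $\pi_n$, $\pi(y)>0$, and $\pi_n(y)\to0$. Fix such a $\bq^\dagger$.

At a Lebesgue point $y$ of an integrable function $\pi$,
\begin{equation}\label{eq:leb}
 \eps^{-k}\int\chi\bigl((\zeta-y)/\eps\bigr)\pi(\zeta)\,d\zeta\to\pi(y)\int\chi
\end{equation}
whenever $|\chi|$ has an integrable, radially nonincreasing majorant \cite[Chapter I, Theorem 1.25]{SW71}. Taking $\chi=\psi$ and $\chi=\sqrt\psi$ proves (a). Claim (b) follows from (a) and \eqref{eq:chart}, applied to a chart inside $O$ centered on $\cF$.

Applying \eqref{eq:leb} to $\pi_n$ with $\chi=\psi$, and to $\pi$ with $\chi=\psi1_{\{|z|\ge L\}}$, we find
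\[
 \mu_\eps(X\setminus K_n)\to\frac{\pi_n(y)}{\pi(y)},\qquad
 \mu_\eps(|\G-y|\ge L\eps)\to(2\pi)^{-k/2}\int_{|z|\ge L}\psi .
\]
Choose $n$ and $L$ so that both limits are below $s/2$. Cover the compact set $K_n\cap\G^{-1}(y)\subset\cF$ by finitely many charts centered on $\cF$. On the compact remainder of $K_n$, the function $|\G-y|$ is bounded away from zero. This proves (c).

\medskip\noindent\textbf{Step 3: Mobility.}
Fix $L\ge1$ and a chart $V$ centered at $\bq_*\in\cF$. Let $\eps\le1$ satisfy $(L+1)\eps<a$. Then $V^\eps=\Theta(\Omega)$, where
\[
 \Theta(z,v)=U(y+\eps z,v)+v,\qquad\Omega=\{|z|<L\}\times\{|v-v_*|<a\}.
\]
We claim that all points of $V^\eps$ are $(\beta,N)$-mobile, with $\beta=\mu_0(|\xi|<a)>0$ and a common integer
\begin{equation}\label{eq:N}
 N\lesssim(1\vee\sqrt t/\eps)^k.
\end{equation}

Let $\bq=\Theta(z,v)=u+v\in V^\eps$. The center is $\bc=\rho\bq+\sqrt t\,\xi$ with $\xi\sim\mu_0$. Fix any $\xi$ with $|\xi|<a$. A draw from $Q(\bc,\cdot)$ has the form
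\[
 \bq'=u'+v'=\bq+\sqrt t\,\bigl(\rho\xi+\xi'-\sqrt t\,\bq\bigr),\qquad\xi'\sim\mu_0.
\]
The event $|\xi'_\perp-\sqrt t\,v_*|<a$ has probability $\gtrsim1$, because this probability is a positive, lower semicontinuous function of $t\in[0,1]$. On this event $|v'-v|<3a\sqrt t$, and hence $|v'-v_*|<4a$.

For such $v'$, consider the set
\[
 S=\{U(y+\eps z',v'):\ |z'-z|<1\wedge(\sqrt t/\eps)\}\subset E.
\]
It has volume $\gtrsim(\eps\wedge\sqrt t)^k$. Since $U$ is Lipschitz, it lies within $O(\sqrt t)$ of $u$. The variable $u'$ is independent of $v'$ and Gaussian, with covariance $t\,\cC|_E$ and mean within $O(\sqrt t)$ of $u$. So its density is $\gtrsim t^{-k/2}$ on $S$. When $u'\in S$ we have $w_\eps(\bq')=\psi(z')\gtrsim1$. As $w_\eps\le1$, we conclude that
\[
 \omega(\bq,\bc)\ge\int w_\eps\,dQ(\bc,\cdot)\gtrsim(1\wedge\eps/\sqrt t)^k,
\]
which proves the claim.

\medskip\noindent\textbf{Step 4: A Poincar\'e inequality on each chart.}
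Let $\gamma=N(0,I_k)\otimes\gamma_\perp$, and let $\nu$ be its normalized restriction to the convex set $\Omega$. By \eqref{eq:chart} and (a), the image of $\nu$ under $\Theta$ is bounded above and below by constant multiples of $\mu_\eps$ restricted to $V^\eps$.

The map $U$ is Lipschitz with values in the finite-dimensional space $E$, and $|v|\lesssim|v|_\cC$. Therefore $|\Theta(x)-\Theta(x')|_\cC\le K|x-x'|_\gamma$ on $\Omega$, for a constant $K\ge1$ independent of $\eps$.

Let $f$ be bounded and measurable. By Step 3, \eqref{eq:close} and Proposition~\ref{prop:overlap}, Lemma~\ref{lem:poinc} applies to $f\circ\Theta$ with $r=\beta\sqrt t/K$ and $g=\sqrt{6/\beta}\,(D_Nf)\circ\Theta$. Writing $\bar f_V=\int f\circ\Theta\,d\nu$, we obtain
\begin{equation}\label{eq:local}
 \int_{V^\eps}(f-\bar f_V)^2\,d\mu_\eps\lesssim\frac1t\,\cE(P_{N,t},f)\lesssim\frac1\Gamma\,\cE(P_{p,t},f).
\end{equation}
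The last inequality follows from \eqref{eq:descent} and \eqref{eq:N}.

\medskip\noindent\textbf{Step 5: The upper bounds.}
Suppose that $\cF$ is connected. Take $L$ and the charts $V_i$ from (c), with $s=\delta^2/M^2$. Call two charts adjacent if their intersection meets $\cF$. The charts centered on $\cF$ form an open cover of this connected set, so any two are joined by a finite chain of adjacent ones. After adding finitely many charts, we may assume that the adjacency graph of the $V_i$ is connected. None of these choices depends on $\eps$, $t$ or $p$.

For adjacent charts, (b) gives $\mu_\eps(V_i^\eps\cap V_j^\eps)\gtrsim1$ for small $\eps$. Then \eqref{eq:local} implies $(\bar f_{V_i}-\bar f_{V_j})^2\lesssim\cE(P_{p,t},f)/\Gamma$. Summing along paths in the graph, we get for every measurable $f:X\to[0,M]$
\[
 \Var_{\mu_\eps}f\le\sum_i\int_{V_i^\eps}(f-\bar f_{V_1})^2d\mu_\eps+sM^2\le\frac{K'}{\Gamma}\,\cE(P_{p,t},f)+\delta^2,
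\]
with $K'\lesssim1$. Lemma~\ref{lem:mix}(b) gives $\tau(P_{p,t})\lesssim1/\Gamma$, which is the upper bound in (i). For $k\ge2$, the choice $t=1\wedge(p\eps^k)^{2/k}$ then gives the upper bound in (ii).

The remaining upper bounds in (ii) and (iii) come from $t=1$ and do not need connectedness. The proposals are then independent draws from $\mu_0$. Since $w_\eps\le1$, Jensen's inequality gives the i-SIR minorization (cf.\ \cite{ALV18})
\[
 P_{p,1}(\bq,\cdot)\ge\frac{pZ_\eps}{2+pZ_\eps}\,\mu_\eps\qquad\text{for every }\bq.
\]
By (a), it follows that $\tau(P_{p,1})\lesssim1\vee(p\eps^k)^{-1}$.

\medskip\noindent\textbf{Step 6: Moments of the accepted jumps.}
Put $d(\bq,\bq')=1\wedge|\bq-\bq'|$. Let $P\in\Mp$, with $\Lambda$ and $\lambda$ as in Lemma~\ref{lem:flow}. We claim that, for a fixed chart $V$ and $m\in\{2,k\}$,
\begin{equation}\label{eq:moment}
 \int_{V\times X}d^m\,d\Lambda\lesssim p\,\eps^k\int t^{(m-k)/2}\lambda(dt).
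\end{equation}

Fix any $\bq'\in X$. A draw from $R_t(\bq',\cdot)$ has the form $\bq=u+v=(1-t)\bq'+\sigma\xi$, where $\xi\sim\mu_0$ and $\sigma^2=t(2-t)\in[t,2t]$. We have $(1-t)(\bq-\bq')=\sigma\xi-t\bq$, and $V$ is bounded. So on the event $\{\bq\in V\}$,
\[
 d(\bq,\bq')\lesssim\sqrt t\,(1+|\xi_E|)(1+|\xi_\perp|),
\]
the case $t\ge1/2$ being trivial.

Condition on $\xi_\perp$, which fixes $v$. The density of $u$, multiplied by $(1+|\xi_E|)^m$, is $\lesssim t^{-k/2}$ everywhere. The change of variables $u=U(\zeta,v)$ gives $\int_{\{u:\,u+v\in V\}}\sqrt{w_\eps(u+v)}\,du\lesssim\eps^k$. Averaging over $\xi_\perp$, we obtain
\[
 \int_V\sqrt{w_\eps(\bq)}\,d(\bq,\bq')^m\,R_t(\bq',d\bq)\lesssim\eps^k\,t^{(m-k)/2},\qquad\text{uniformly in }\bq'\in X.
\]
Integrate this against $pZ_\eps^{-1}\sqrt{w_\eps(\bq')}\,\mu_0(d\bq')\lambda(dt)$. Lemma~\ref{lem:flow}, the symmetry of $J_t$ and (a) yield \eqref{eq:moment}.

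\medskip\noindent\textbf{Step 7: The lower bounds in (i) and (ii).}
Fix a chart $V$ centered at $\bq^\dagger$. Since $\dim X>k$, it contains two distinct points of $\cF$. Choose a Lipschitz function $f:X\to[0,1]$ which vanishes off $V$, equals one near the first point and vanishes near the second. By (b), $\liminf\Var_{\mu_\eps}f>0$. We take $\delta_0$ smaller than half of this limit. Lemma~\ref{lem:mix}(a) and the symmetry of $\Lambda$ then give
\[
 \tau(P)\gtrsim\frac1{\cE(P,f)},\qquad\cE(P,f)\lesssim\int_{V\times X}d^2\,d\Lambda\le1.
\]

Taking $m=k$ in \eqref{eq:moment} gives $\int_{V\times X}d^k\,d\Lambda\lesssim p\eps^k$, whatever $\lambda$ is. Use H\"older's inequality if $k\ge2$, and $d^2\le d$ if $k=1$. In both cases $\cE(P,f)\lesssim(p\eps^k)^{\min(1,2/k)}$. Since $P_{p,t}\in\Mp$, this completes (ii).

For $P=P_{p,t}$, taking $m=2$ gives $\cE(P,f)\lesssim p\eps^kt^{1-k/2}$. By Theorem~\ref{thm:rep} we also have
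\[
 \cE(P_{p,t},f)\le\Exp\Var(f(\bq)\mid\bc)\le\Exp(f(\bq)-f(\bc))^2,
\]
where $\bq\sim\mu_\eps$ and $\bc=\rho\bq+\sqrt t\,\xi$. The last integrand vanishes unless $\bq\in V$ or $\bc\in V$. For $t\le1/2$, the identities
\[
 \bc-\bq=\sqrt t\,\xi-(1-\rho)\bq,\qquad\rho(\bc-\bq)=\sqrt t\,\xi-(1-\rho)\bc
\]
show in either case that $|\bc-\bq|\lesssim\sqrt t(1+|\xi|)$. Thus $\cE(P_{p,t},f)\lesssim t$, which is also trivially true for $t\ge1/2$. Altogether $\cE(P_{p,t},f)\lesssim\Gamma$, and (i) is proved.

\medskip\noindent\textbf{Step 8: Separated modes.}
The sets $T_1,T_2$ are open and meet $\cF$. By (b), $\liminf\Var_{\mu_\eps}1_{T_1}>0$, and we decrease $\delta_0$ below half of this limit. Off $T$ we have $\sqrt{w_\eps}\lesssim e^{-c/\eps^2}$ for some $c>0$. Lemmas~\ref{lem:flow} and~\ref{lem:mix}(a) therefore give
\begin{equation}\label{eq:cross}
 \frac1{\tau(P)}\lesssim\cE(P,1_{T_1})=\Lambda(T_1\times T_1^c)\lesssim\Lambda(T_1\times T_2)+p\,\eps^k.
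\end{equation}

For $P=P_{p,t}$, the Gaussian tail bound gives
\[
 \Lambda(T_1\times T_2)\le pZ_\eps^{-1}J_t\bigl(|\bq-\bq'|\ge\operatorname{dist}(T_1,T_2)\bigr)\lesssim p\,\eps^{-k}e^{-c'/t}.
\]
This is $\lesssim p\eps^k$ if $t\le c'/(2k\log(1/\eps))$. For larger $t$ we use instead the bound $\tau(P_{p,t})\gtrsim t^{k/2-1}/(p\eps^k)$ from (i). This proves the first claim of (iii).

Suppose now that the modes are uniformly regular. By \eqref{eq:cross}, it suffices to prove that
\begin{equation}\label{eq:global}
 \int_{X\times X}d^k\,d\Lambda\lesssim p\,\eps^k\qquad\text{for all }P\in\Mp.
\end{equation}
Let $\Pi_n$ project onto the first $n$ eigenvectors of $\cC$. Since $D\G$ is bounded on $T$ and $\cC$ is compact, some fixed $n$ satisfies $D\G\,\Pi_n\cC\,D\G^*\ge\theta I/2$ on $T$. By the Cauchy--Binet formula, there is then $\theta'>0$ such that $T'=\{|\G-y|<r/2\}$ is covered by the finitely many sets
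\[
 T_E=\{\bq\in T':|D\G(\bq)u|\ge2\theta'|u|\text{ for all }u\in E\},
\]
where $E$ is spanned by $k$ of these $n$ eigenvectors.

By uniform regularity, there is $a>0$ such that every ball of radius $a$ centered in $T'$ lies in $T$, and $D\G$ varies by at most $\theta'$ on it. Tile $E$ by cubes of diameter less than $a$. Fix $v\in E^\perp$ and a cube $I$ such that $I+v$ meets $T_E$. Then $|\G(u+v)-\G(\tilde u+v)|\ge\theta'|u-\tilde u|$ on $I$, and consequently $\int_I\sqrt{w_\eps(u+v)}\,du\lesssim\eps^k$.

Write $\bq=u+v=(1-t)\bq'+\sigma\xi$ as in Step 6, and let $\bar u$ be the mean of $u$. Since $\sigma\le1$, the density of $u$ multiplied by $(1+|\xi_E|)^k$ is $\lesssim t^{-k/2}e^{-c|u-\bar u|^2}$. The suprema of this bound over the cubes have a sum $\lesssim t^{-k/2}$. Now sum over cubes, average over $\xi_\perp$, and sum over $E$. Using also that $\sqrt{w_\eps}\lesssim\eps^k$ off $T'$, we find
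\begin{equation}\label{eq:unif}
 \Exp\bigl[\sqrt{w_\eps(\bq)}\,(1+|\xi|)^k\bigr]\lesssim\eps^kt^{-k/2},\qquad\text{uniformly in }\bq'\text{ and }t.
\end{equation}
Finally, $|\bq-\bq'|=|\sigma\xi-t\bq'|\lesssim\sqrt t\,(1+|\xi|)(1+|\bq'|)$. Lemma~\ref{lem:flow} and \eqref{eq:unif} give
\[
 \int d^k\,d\Lambda\lesssim\frac{p\,\eps^k}{Z_\eps}\int\sqrt{w_\eps(\bq')}\,(1+|\bq'|)^k\mu_0(d\bq').
\]
The last integral is $\lesssim\eps^k$, by \eqref{eq:unif} with $t=1$. This proves \eqref{eq:global} and completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

\noindent\textbf{Step 1: Every state is mobile.}
Fix $\bq$, and put $x=A\bq$, $\bar x=(1-t)x+tz_*$ and $b=\sqrt t\,z_*$. Convexity gives $\Psi(\bar x)\le\Psi(x)$. The center and a proposal satisfy
\[
 A\bc=\rho x+\sqrt t\,\zeta_0,\qquad A\bq'=\bar x+\sqrt t\,(\rho\zeta_0+\zeta-b),
\]
with $\zeta_0,\zeta$ independent and $N(0,I_k)$. Thus $\omega(\bq,\bc)$ is a function $\omega(\zeta_0)$. Shifting $\zeta$ by $b$ and writing $s=\rho\zeta_0+\zeta$,
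\[
 \omega(\zeta_0)=\Exp_\zeta\Bigl[\bigl(1\wedge e^{\Psi(x)-\Psi(\bar x+\sqrt t\,s)}\bigr)e^{-\langle b,\zeta\rangle-|b|^2/2}\Bigr].
\]

Let $K=\kappa tH$. By \eqref{eq:glm}, at least one of the values $\Psi(\bar x\pm\sqrt t\,s)$ is at most $\Psi(x)+\langle s,Ks\rangle/2$. Replacing $\zeta$ by $-\zeta$ in the formula for $\omega(-\zeta_0)$, we deduce that
\[
 \omega(\zeta_0)+\omega(-\zeta_0)\ge e^{-|b|^2/2}\,\Exp_\zeta\, e^{-\langle s,Ks\rangle/2-|\langle b,\zeta\rangle|}.
\]

Let $B=K(I+K)^{-1}$. The weight $e^{-\langle s,Ks\rangle/2}$ has $\zeta$-expectation $\det(I+K)^{-1/2}e^{-\rho^2\langle\zeta_0,B\zeta_0\rangle/2}$, and it tilts the law of $\zeta$ to $N(-\rho B\zeta_0,I-B)$. Write $\widetilde\Exp$ for expectation under the tilted law. Jensen's inequality gives
\[
 \omega(\zeta_0)+\omega(-\zeta_0)\ge\frac{e^{-|b|^2/2-Y(\zeta_0)}}{\sqrt{\det(I+K)}},\qquad
 Y(\zeta_0)=\tfrac12\rho^2\langle\zeta_0,B\zeta_0\rangle+\widetilde\Exp|\langle b,\zeta\rangle|.
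\]
Averaged over $\zeta_0$, the tilted law is centered with covariance $\rho^2B^2+I-B\le I$. Hence $\Exp Y\le\frac12\Tr B+|b|$. By Markov's inequality, $Y\le\Tr B+2|b|$ with probability at least $1/2$.

We have $2|b|\le2+|b|^2/2$. Also $e^{2v}\le1+7v$ on $[0,1]$, which gives $e^{2\Tr B}\det(I+K)\le\det(I+8K)$. Since $\zeta_0$ is symmetric, it follows that, with probability at least $1/4$,
\[
 \omega(\zeta_0)\ge\frac{e^{-|b|^2}}{2e^2\sqrt{\det(I+8K)}}.
\]
Thus every state is $(1/4,N)$-mobile for a common integer $N\le16\,e^{t|z_*|^2}\sqrt{\det(I+8\kappa tH)}$.

\medskip\noindent\textbf{Step 2: The lower bounds.}
By \eqref{eq:close} and Proposition~\ref{prop:overlap}, Lemma~\ref{lem:poinc} applies to $\nu=\mu$ with $r=\sqrt t/4$ and $g=\sqrt{24}\,D_Nf$. It gives
\[
 \Var_\mu f\le156\cdot16\cdot48\;t^{-1}\,\cE(P_{N,t},f)
\]
for bounded $f$, and hence for all $f\in L^2(\mu)$. Combining this with \eqref{eq:descent} proves the lower bound in \eqref{eq:det1}.

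Apply that bound with step size $t/L$. We have $e^{t|z_*|^2/L}\le e^{tk/2}\le(1+2t)^{k/2}$ and $8\kappa/L\le1/6$. Moreover $(1+2t)(1+th/6)\le1+th$ for $h\ge4$ and $t\le1$. Therefore $\Gap(P_{p,t/L})\ge(c_0/L)\,\Gamma_H(p,t)$, which proves the first inequality in \eqref{eq:det2}.

\medskip\noindent\textbf{Step 3: The upper bounds.}
Under $J_t$, the vectors $\bar z=(A\bq+A\bq')/2\sim N(0,(1-t/2)I)$ and $\Delta=A\bq-A\bq'\sim N(0,2tI)$ are independent. By \eqref{eq:glm},
\[
 \sqrt{w(\bq)w(\bq')}\le e^{-\Psi(\bar z)-\langle\Delta,H\Delta\rangle/8}.
\]
The density of $\bar z$ is at most $(1-t/2)^{-k/2}$ times the standard normal density. Also $(1-t/2)(1+th/2)\ge1+th/8$ for $h\ge4$ and $t\le1$. Let $P\in\Mp$, and take $\ell$ and $\lambda$ from Lemma~\ref{lem:flow}. Then
\begin{equation}\label{eq:acc}
 m(t):=\int\ell\,dJ_t\le\frac{p\,(1-t/2)^{-k/2}}{\sqrt{\det(I+tH/2)}}\le\frac p{\sqrt{\det(I+tH/8)}},\qquad\int m\,d\lambda\le1.
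\end{equation}

Since $\dim X=\infty$, there are bounded linear functionals $f_1,f_2,\dots$ which under $\mu_0$ are independent, standard normal and independent of $A\bq$. They remain standard normal under $\mu$. Averaging their Dirichlet forms gives
\[
 \Gap(P)\le\iint S_n\,\ell\,dJ_t\,\lambda(dt),\qquad S_n=\frac1{2n}\sum_{i=1}^n(f_i(\bq)-f_i(\bq'))^2.
\]
Under $J_t$ the increments are independent and $N(0,2t)$, so $\|S_n-t\|_{L^2(J_t)}\le\sqrt{2/n}$. As $\ell$ is bounded, letting $n\to\infty$ yields
\[
 \Gap(P)\le\int t\,m(t)\,\lambda(dt).
\]
For $\lambda=\delta_t$, this and \eqref{eq:acc} prove the upper bound in \eqref{eq:det1}.

For general $\lambda$, split the integral according to whether $\det(I+tH/8)\le p^2$. Where this holds, $t\le\Gamma_{H/8}(p)$, and we use $\int m\,d\lambda\le1$. Where it fails, $t\,m(t)\le\Gamma_{H/8}(p)$. Hence $\Gap(P)\le2\Gamma_{H/8}(p)$. Since $\Gamma_{H/8}(p,t)=8\Gamma_H(p,t/8)$, this completes the proof of \eqref{eq:det2}. \qed

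\subsection{Proof of Corollary~\ref{cor:ill}}

Define $t_p>0$ by $\det(I+t_pH)=(p+1)^2$, and $t_*>0$ by $\sum_jt_*h_j/(1+t_*h_j)=2$. Logarithmic differentiation shows that $t/\sqrt{\det(I+tH)}$ decreases for $t\ge t_*$. Therefore
\[
 \tfrac12(1\wedge t_p)\le\Gamma_H(p)\le1\wedge(t_p\vee t_*).
\]
We always have $t_p\ge\log4/\Tr H$. In case (i), $t_*=2/((k-2)h)\le6/\Tr H$. In cases (ii) and (iii), $t_*\le2/h_3$ and $\Tr H\asymp h_3\asymp h$. So $t_*\lesssim t_p$ in all three cases, and $\Gamma_H(p)\asymp1\wedge t_p$.

In case (i), $t_p=((p+1)^{2/k}-1)/h$. For the other two cases, let $1/\Tr H\le t\le1$. Comparing the sum $\log\det(I+tH)=\sum_j\log(1+th_j)$ with an integral gives, respectively,
\[
 \log\det(I+tH)\asymp(th)^{1/(2\alpha)}\qquad\text{and}\qquad
 \log\det(I+tH)=\frac{\log^2(th)}{2\alpha}+O(1+|\log(th)|).
\]
At $t=1\wedge t_p$ the left side equals $2\log(p+1)$ if $t_p\le1$, and is smaller otherwise. Solving for $t$ gives (ii) and (iii). \qed

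\end{document}
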